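# Sharp Symmetry Thresholds for Sampling Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Niepert's orbital Markov chain for independent sets mixes rapidly at every fugacity when ρ ≤ 1/2, where ρ is the worst-case fraction of vertex swaps that leave the current orbit. We prove that the constant 1/2 is optimal. For every r > 1/2 and every rational fugacity λ > 0, there is a degree bound under which graphs with ρ ≤ r make approximate counting NP-hard and can make the orbital chain exponentially slow. We also determine two related thresholds. For the symmetries generated by transpositions, 1/2 can be raised to 3/(3+√2) ≈ 0.68 and no further. For exact counting with arbitrary symmetries, the threshold is 0.

## 1 Introduction

Lifted inference aims to turn the symmetries of a probabilistic model into faster algorithms. Orbital Markov chains, introduced by Niepert [11], do this by applying a random automorphism after each step of an ordinary chain. His analysis of independent sets measures symmetry by one parameter. Replace a vertex of an independent set by an admissible neighbor, and let ρ be the worst-case probability that the new set lies in a different orbit. The orbital chain mixes rapidly at every fugacity λ if ρ ≤ 1/2. For larger ρ, it mixes rapidly up to λ = 1/((2ρ−1)Δ−1), where Δ is the maximum degree.

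The constant 1/2 comes from a one-step coupling in which a swap inside an orbit cancels a swap between orbits. One might expect a better coupling or a richer chain to improve it, and [11] suggests both as ways to refine the analysis.

Our main result is that 1/2 is the computational threshold. For any r > 1/2, approximate counting is NP-hard on graphs with ρ ≤ r and maximum degree at most Δ, provided that Δ is large enough in terms of r and λ ≥ C/((2r−1)²Δ). Here C is an absolute constant. Thus, unless NP = RP, no algorithm can improve the first condition of [11]. For large degrees, none can improve the second by more than a factor O(1/(2r−1)). The same construction gives an unconditional exponential lower bound on the mixing time.

The hard instances need symmetries that move many vertices at once. We show that if only exchangeable vertices are permuted, the threshold is exactly 3/(3+√2). Finally, we show that exact counting is easy at ρ = 0 and #P-hard under every positive bound on ρ.

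## 2 Background and Related Work

We first define the symmetry parameter and our notion of intractability, and then review earlier results.

### 2.1 Orbits and Swaps

Let G be a graph on n vertices. The hard-core model with fugacity λ > 0 gives an independent set X the *weight* $\lambda^{|X|}$. The total weight is Z = Z(G,λ), and π is the resulting probability distribution.

Let $\mathfrak G$ be a subgroup of Aut(G). A vertex is *free* for X if neither it nor any of its neighbors lies in X. For a free vertex v, let same(X,v) count the free neighbors w for which X∪{w} and X∪{v} lie in one $\mathfrak G$-orbit. Let diff(X,v) count the other free neighbors. With 0/0 = 0, put

$$\rho(G,\mathfrak G)=\max_{X,v}\frac{\mathrm{diff}(X,v)}{\mathrm{same}(X,v)+\mathrm{diff}(X,v)},\qquad \rho(G)=\rho(G,\mathrm{Aut}(G)).$$

The maximum is implicit in [11], whose path coupling needs a bound for every pair (X,v). Our lower bounds also hold if it is replaced by any average over these pairs.

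### 2.2 Markov Chains and Intractability

The *insert/delete chain* resamples a uniformly chosen vertex from its conditional distribution. The *orbital chain* follows each such step by a uniform element of $\mathfrak G$. The two operations commute, so it is equivalent to apply a single random automorphism at the end [2]. In particular, the orbital chain is never slower. We write τ for the worst-case time to reach total variation distance 1/4.

**Theorem 2.1** (Niepert [11, Theorem 4.6]). *Let G have maximum degree Δ and let $\rho=\rho(G,\mathfrak G)$. The orbital chain mixes rapidly if λ((2ρ−1)Δ−1) ≤ 1. If ρ ≤ 1/2, then τ = O(n log n), uniformly in λ.*

We will use the bottleneck inequality [9, Section 7.2]. If $\pi(\mathcal S)\le1/2$ and every transition out of $\mathcal S$ lands in $\mathcal T$, then

$$\tau\ge\frac{\pi(\mathcal S)}{4\pi(\mathcal T)}.\tag{1}$$

We call a class of graphs *intractable at λ* if, for some c > 0, all of the following hold.

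1. Approximating Z within a factor $e^{cn}$ on the class is NP-hard.
2. Unless NP = RP, no polynomial-time algorithm samples within total variation distance 1/4 of π on the class.
3. On infinitely many graphs of the class, $\tau\ge e^{cn}$ for every chain with stationary distribution π whose steps change at most cn vertices and then apply an automorphism.

### 2.3 Symmetry and Computational Thresholds

Without symmetry assumptions, the computational threshold for degree Δ ≥ 3 is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, by work of Weitz [16], Sly [13], and Sly and Sun [14]. The hardness proofs encode an optimization problem in gadgets with two phases, an approach going back to Dyer, Frieze and Jerrum [5]. We follow that approach too. The known gadgets give no control over ρ, however. Replacing the vertices of hard cubic instances by cliques only gives a bound near 3/4.

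Holtzen, Millstein and Van den Broeck [7] point out that orbital chains lack mixing guarantees even when there are few orbits. Choi, Lim and Wang [4] study the choice of group action. Bandeira, Chen and Rödder [2] bound spectral gaps of orbital chains for quadratic spin systems. We know of no earlier lower bound in terms of ρ.

## 3 The Threshold for Arbitrary Symmetries

A simple example shows that inequivalent phases can coexist when ρ is just above 1/2.

**Example 3.1.** Let m ≥ 2, and let G be complete multipartite with 2m parts of size s and m parts of size 2s. Free vertices can be adjacent only when X is empty. A vertex in a large part has same = 2(m−1)s and diff = 2ms, which is the worst case. Hence ρ = m/(2m−1) and (2ρ−1)Δ ≤ 3s.

The nonempty subsets of small parts have weight $2m((1+\lambda)^s-1)$, which is at most that of the nonempty subsets of large parts. The orbital chain can leave them only through the empty set. For λ ≤ 1, inequality (1) gives

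$$\tau\ge(1+\lambda)^s-1\ge2^{\lambda(2\rho-1)\Delta/3}-1.$$

So the fugacity bound of Theorem 2.1 cannot be raised by a factor growing faster than log n.

This example has unbounded degree, and its partition function is easy to compute. Our main theorem removes both limitations.

**Theorem 3.2.** *There is an absolute constant C with the following property. Let 1/2 < r ≤ 1, and let the integer Δ and the rational number λ satisfy*

$$\Delta\ge\frac{C}{(2r-1)^8},\qquad\lambda\ge\frac{C}{(2r-1)^2\Delta}.$$

*Then the connected graphs with maximum degree at most Δ and ρ(G) ≤ r are intractable at λ.*

**Corollary 3.3.** *Fix r ∈ [0,1] and a rational λ > 0. The orbital chain for the full automorphism group mixes rapidly on all graphs with ρ(G) ≤ r if and only if r ≤ 1/2. Unless NP = RP, the same condition characterizes when Z has a fully polynomial randomized approximation scheme on these graphs.*

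### 3.1 The Construction

We want many copies of a gadget like Example 3.1 to interact. Joining them through designated vertices would destroy their symmetry. Instead, we let neighboring gadgets compete for interchangeable tokens. Whatever tokens have been taken, the remaining ones are still interchangeable.

Let L ≥ 10 be an absolute integer constant, fixed in Appendix A. Set

$$m=\Big\lceil\frac L{2r-1}\Big\rceil,\qquad s=8Lm,\qquad k=8ms,\qquad j=\Big\lfloor\frac{\Delta}{3msk^3}\Big\rfloor.$$

Let H be a connected cubic graph on N nodes, and let θ: V(H) → {0,1} be any labeling. Put $m_{u,\sigma}=m+1$ if σ = θ(u), and $m_{u,\sigma}=m$ otherwise. This slight imbalance will stop automorphisms from exchanging phases.

A vertex of G is a tuple (u,σ,a,i,t,z) consisting of:

- a node u of H and a *sign* σ ∈ {0,1};
- a *part* $a\in[m_{u,\sigma}]$ and a *slot* i ∈ [s];
- a *token* $t_e\in[k]$ for each of the three edges e at u;
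- a *copy index* z ∈ [j].

Two distinct vertices are adjacent if at least one of the following holds:

- (A) u = u′ and (σ,a) ≠ (σ′,a′);
- (B) u = u′ and i = i′;
- (C) σ = σ′ and $t_e=t'_e$ for some edge e incident with both u and u′, where u = u′ is allowed.

The vertices with first coordinate u form the *block* of u. An independent set has at most s vertices in a block, all with the same sign and part. Rule (C) says that each pair (e,σ) has a *pool* of k tokens, none of which can be used twice.

**Lemma 3.4.** *If j ≥ 1, then G is connected, has maximum degree at most Δ and at most ΔN vertices, and satisfies ρ(G) ≤ r.*

An independent set X determines a sign vector $\sigma\in\{0,1\}^{V(H)}$, where we put $\sigma_u=1-\theta(u)$ if X misses the block of u. Let $Z_\sigma$ be the weight of the sets with sign vector σ. Let mono(σ) count the edges of H whose ends have equal signs.

**Lemma 3.5.** *If $\lambda j(k-s)^3\ge L$, there is a constant B > 0, independent of H and θ, such that for every σ,*

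$$-N\le\ln Z_\sigma-N\ln B+L\cdot\mathrm{mono}(\sigma)\le5N.$$

The two lemmas are compatible because they involve different scales. A full block takes only a fraction s/k = 1/(8m) of a pool, so it barely changes the swap counts in a neighboring block. But this loss affects all s vertices placed in that block, and its total effect on the log-weight is about s²/k = L. The proofs are in Appendix A.

## 4 The Threshold for Exchangeable Vertices

Finite partial exchangeability corresponds to groups generated by transpositions. Let $\mathfrak E$ be the group generated by all transpositions in Aut(G), and put $\rho_{\rm ex}(G)=\rho(G,\mathfrak E)$. For these symmetries, Theorem 2.1 can be improved.

**Theorem 4.1.** *Let ρ\* = 3/(3+√2).*

*(a) For every fixed rational λ > 0, on graphs with $\rho_{\rm ex}(G)\le\rho^*$, Z is computable in polynomial time, and both the insert/delete chain and the orbital chain mix rapidly.*

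*(b) For every r > ρ\* there is a constant $C_r$ such that, for all integers $\Delta\ge C_r$ and rational $\lambda\ge C_r/\Delta$, the connected graphs with maximum degree at most Δ and $\rho_{\rm ex}(G)\le r$ are intractable at λ.*

A bound $\rho_{\rm ex}\le r<1$ forces a quotient of G to have spectral radius at most r/(1−r). The value ρ\* corresponds to the spectral radius 3/√2 in the classification of Woo and Neumaier [17]. The proof is in Appendix B.

## 5 The Threshold for Exact Counting

Below ρ\*, exchangeability yields an exact algorithm. For arbitrary symmetries, there is no comparable range.

**Theorem 5.1.** *Fix a rational λ > 0.*

*(a) On graphs with ρ(G) = 0, Z is computable in polynomial time.*

*(b) For every 0 < r ≤ 1, computing Z is #P-hard on graphs with ρ(G) ≤ r and maximum degree O(r⁻³).*

The proof is in Appendix C. Together with Corollary 3.3, it shows that for 0 < r ≤ 1/2, Niepert's theorem gives efficient approximation of a #P-hard quantity.

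## 6 Discussion

Unless NP = RP, any extension of Theorem 2.1 that covers all fugacities beyond ρ = 1/2 must use more information than ρ. Theorem 4.1 shows that the type of group action is one such piece of information.

For fixed r > 1/2 and large Δ, hardness begins at a fugacity of order 1/Δ. We have not determined the dependence on r. As r approaches 1/2, Theorems 2.1 and 3.2 place the coefficient between the orders (2r−1)⁻¹ and (2r−1)⁻². Closing this gap remains open.

## A Proofs for Section 3

**Proof of Lemma 3.4.** Each block has (2m+1)sk³j vertices and is connected by rule (A). Neighboring blocks are joined by rule (C). A vertex has at most

$$D=3(m+1)sk^2j$$

neighbors outside its block. Since (2m+1)sk³j + D ≤ 3msk³j ≤ Δ, the size and degree bounds follow.

We obtain automorphisms of G by permuting the parts of one pair (u,σ), the slots of one block, the tokens of one pool, or the copies of one tuple.

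Fix X and two free vertices with the same u and σ. Their slots and tokens are unused by X. Their parts can differ only if X misses the block. Hence the automorphisms above map one vertex to the other while fixing X pointwise. So, for a free vertex v, every free neighbor with the same node and sign counts towards same(X,v). We distinguish two cases.

(i) X misses the block of v. Each of the three pools of v has at least k−s unused tokens. Counting free vertices in the other parts of the same sign gives

$$\mathrm{same}(X,v)\ge(m-1)s(k-s)^3j.$$

Counting vertices of the opposite sign and neighbors outside the block gives diff(X,v) ≤ (m+1)sk³j + D. As m ≥ 10,

$$\frac{\mathrm{diff}(X,v)}{\mathrm{same}(X,v)}\le\frac{m+1}{m-1}\Big(1+\frac3k\Big)\Big(1-\frac1{8m}\Big)^{-3}\le1+\frac3m.$$

This is at most 1 + 2(2r−1) ≤ r/(1−r), where the last quantity is infinite for r = 1.

(ii) X meets the block of v. All free vertices of the block now share the sign and part of v. Each pool has at least k−2s unused tokens. Counting those in the slot of v gives

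$$\mathrm{same}(X,v)\ge(k-2s)^3j-1\ge k^3j/2\ge D\ge\mathrm{diff}(X,v).$$

In both cases diff/(same + diff) ≤ r. □

**Proof of Lemma 3.5.** Write μ = λj(k−s)³ ≥ L and $(k)_x=k(k-1)\cdots(k-x+1)$. Fix σ. For 1 ≤ x ≤ s, put

$$b_u(x)=m_{u,\sigma_u}\binom sx(\lambda j)^x\big((k)_x\big)^3.$$

This is the weight of the independent x-sets of sign $\sigma_u$ in the block of u. Put $b_u(0)=1$ if $\sigma_u\ne\theta(u)$, and $b_u(0)=0$ otherwise. Define

$$B_u=\sum_{x=0}^sb_u(x),\qquad B=m\sum_{x=1}^s\binom sx(\lambda j)^x\big((k)_x\big)^3.$$

Since B ≥ msμ ≥ 2, we have $B\le B_u\le(1+1/m)B+1\le2B$.

Suppose neighboring blocks hold x and y vertices. Their tokens on the common edge can be chosen in $(k)_x(k)_y$ ways if their signs differ, and in $(k)_{x+y}$ ways if their signs agree. Therefore

$$Z_\sigma=\Big(\prod_uB_u\Big)\,\mathbf E\exp\Big(-\sum_{uv\in E(H):\,\sigma_u=\sigma_v}g(x_u,x_v)\Big),\tag{2}$$

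where the $x_u$ are independent with laws $b_u/B_u$, and

$$g(x,y)=\ln\frac{(k)_x(k)_y}{(k)_{x+y}}=\sum_{p=0}^{x-1}\sum_{q=0}^{y-1}\ln\frac{k-p-q}{k-p-q-1}.$$

Every summand lies between 1/k and 1/(k−2s). Let $h_u=s-x_u$ count the empty slots. Using s²/k = L and m ≥ L, we get

$$L-\frac sk(h_u+h_v)\le\frac{x_ux_v}k\le g(x_u,x_v)\le\frac{s^2}{k-2s}\le L+\frac13.\tag{3}$$

As H has 3N/2 edges, the last inequality and (2) give the lower bound of the lemma.

For the upper bound, note that for 1 ≤ x ≤ s,

$$\frac{b_u(x-1)}{b_u(x)}\le\frac{x}{(s-x+1)\mu}.$$

Thus the ratios of successive probabilities of $h_u$ are at most those of Bin(s, 1/(1+μ)), and this binomial stochastically dominates $h_u$. It follows that

$$\mathbf Ee^{3sh_u/k}\le\exp\big(s(e^{3s/k}-1)/\mu\big)\le e^{4L/\mu}\le e^4.$$

Each node lies on three edges. So (2), the first two inequalities of (3), and independence give

$$Z_\sigma\le(2B)^Ne^{-L\,\mathrm{mono}(\sigma)+4N}.$$

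This implies the upper bound. □

**Proof of Theorem 3.2.** We use two known facts.

- There is γ > 0 such that, for connected cubic graphs H on N nodes, it is NP-hard to estimate opt = min mono(σ) within γN. The same holds for the independence number α(H) [1, 3]. Connectivity can be assumed because both quantities add over components.
- There are η > 0 and infinitely many connected bipartite cubic graphs in which every node set S has edge boundary |∂S| ≥ η·min(|S|, N−|S|); see, for example, [10].

Fix an integer L ≥ max(10, 9/γ, 27/η). We have m ≤ 2L/(2r−1) and 3msk³ = O((2r−1)⁻⁸). For large enough C, the hypotheses therefore give j ≥ 1 and

$$\lambda j(k-s)^3\ge\frac{\lambda\Delta}{12ms}\ge\frac{C}{384L^3}\ge L.$$

Both lemmas apply. We take c = 1/(3Δ), so that cn ≤ N/3.

*Counting.* Summing Lemma 3.5 over σ gives

$$|\ln Z-N\ln B+L\cdot\mathrm{opt}|\le6N.$$

An approximation of Z within $e^{cn}$ determines opt within 7N/L ≤ γN.

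*Sampling.* By Lemma 3.5, the sign vector of a sample from π has mono(σ) > opt + γN with probability at most $2^Ne^{6N-\gamma LN}\le1/4$. A sampler with error 1/4 thus finds a sign vector within γN of optimal with probability at least 1/2. Repeating and keeping the best one gives NP ⊆ BPP, and hence NP = RP.

*Mixing.* Let H be one of the bipartite expanders and let θ be its bipartition. Call a vertex of G *aligned* if σ = θ(u). Let φ(X) count the blocks in which X has an aligned vertex. Changing one vertex changes φ by at most one.

We claim that φ is invariant under all of Aut(G). Two vertices in one block have at least (2m−1)sk³j common neighbors. Two vertices in different blocks have at most 2D, which is smaller. So automorphisms permute the blocks. An aligned vertex has 3msk²j neighbors outside its block, while any other vertex has 3(m+1)sk²j. So automorphisms also preserve alignment, which proves the claim.

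For $S=\{u:\sigma_u=\theta(u)\}$, we have φ = |S| and mono(σ) = |∂S|. By Lemma 3.5, the set $\mathcal T=\{N/3\le\varphi\le2N/3\}$ has weight at most

$$2^NB^Ne^{5N-\eta LN/3}.$$

The sets {φ < N/3} and {φ > 2N/3} each include a sign vector with mono = 0, so each has weight at least $B^Ne^{-N}$. One of them has probability at most 1/2, and every permitted step out of it lands in $\mathcal T$. Now (1) gives

$$\tau\ge\tfrac14e^{(\eta L/3-7)N}\ge e^N\ge e^{cn}.\qquad\square$$

**Proof of Corollary 3.3.** For r > 1/2, apply Theorem 3.2 with Δ large. For r ≤ 1/2, Theorem 2.1 gives rapid mixing at every fugacity. The size |X| has the same law under the ordinary and orbital chains, so it can be sampled without knowing the group.

To estimate Z, start at a fugacity so small that Z is within the required accuracy of 1. Raise it to λ in polynomially many steps, each by a factor of at most 1 + 1/n. Every ratio $Z(\lambda'')/Z(\lambda')=\mathbf E_{\lambda'}(\lambda''/\lambda')^{|X|}$ is the mean of a variable in [1,e]. Polynomially many samples therefore suffice to estimate their product. □

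## B Proof of Theorem 4.1

Call two vertices equivalent if they are equal or their transposition is an automorphism. The group $\mathfrak E$ is the product of the symmetric groups on the equivalence classes. Thus X∪{v} and X∪{w} share an orbit exactly when v and w are equivalent. For adjacent vertices, this means that they are *twins*, that is, they have the same closed neighborhood.

The twin classes are cliques. Contracting them gives a graph Q whose node u represents a clique of size $n_u$. All twins of a free vertex are free, so the maximum defining $\rho_{\rm ex}$ is attained at X = ∅. For r < 1, the condition $\rho_{\rm ex}(G)\le r$ is therefore equivalent to

$$\sum_{v:\,uv\in E(Q)}n_v\le\frac r{1-r}(n_u-1)\quad\text{for all }u.\tag{4}$$

We first prove (a). At r = ρ\*, the positive vector $(n_u)$ in (4) shows that Q has spectral radius at most 3/√2. By the classifications of Smith [15] and of Woo and Neumaier [17], each component of such a graph is a path or a cycle with pendant paths attached. Hence Q has pathwidth at most 3.

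Now Z is the partition function of Q with fugacity $\lambda n_u$ at node u, so dynamic programming computes it in polynomial time. An induced bipartite subgraph of G has at most two vertices in each clique, and therefore has pathwidth at most 7. Dyer, Greenhill and Müller [6, Theorem 1 and its proof] show that bounded pathwidth of all induced bipartite subgraphs gives the insert/delete chain polynomial relaxation time at fixed λ. Since ln(1/min π) = O(n), both chains mix rapidly.

For (b), we may assume r < 1. Let H be a connected cubic graph on N nodes. Following Poljak [12], obtain Q by subdividing every edge with 2ℓ new nodes, where ℓ ≥ 1. Then Q has N′ = (1+3ℓ)N nodes, and α(Q) = α(H) + 3ℓN/2.

Number the nodes along a subdivided edge from 0 to 2ℓ+1, and give node i the value

$$q_i=2^{-i/2}+2^{-(2\ell+1-i)/2}.$$

All original nodes receive the value $q_0$. At a new node, $q_{i-1}+q_{i+1}=(3/\sqrt2)q_i$. At an original node, the corresponding ratio is $3q_1/q_0$, which tends to 3/√2 as ℓ grows. Fix ℓ so that it is less than r/(1−r).

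Form G by replacing each node of value q with a clique of size ⌊qΔ/8⌋, and joining neighboring cliques completely. If H is bipartite, add one vertex to the clique of every original node on its left side. These cliques are exactly the twin classes. For Δ large in terms of r, condition (4) holds and the maximum degree is at most Δ.

Let $\Lambda=\min_u\lambda n_u$. All the numbers $\lambda n_u$ lie in [Λ, AΛ], where A depends only on r. By enlarging $C_r$, we can make Λ as large as we wish. For any family of independent sets of Q whose largest member has size a, the corresponding sets of G have total weight between

$$\Lambda^a\quad\text{and}\quad(2A)^{N'}\Lambda^a.\tag{5}$$

For large Λ, an estimate of ln Z within N therefore determines α(H) within γN. Likewise, a sample from π has size at least α(Q) − γN with probability at least 3/4. Since n = O(N), the first two intractability properties follow as in Appendix A.

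For the third, let H be a bipartite expander. Let φ(X) count the occupied cliques of original left nodes. Automorphisms preserve twin classes, their sizes, and their degrees in Q. Hence they preserve φ.

Let S be the set of occupied original nodes, and let e(S) count the edges of H inside S. A subdivided edge holds at most ℓ occupied new nodes, and at most ℓ−1 if both its ends lie in S. Also $3|S|=3N/2+e(S)-e(S^c)$. Together with α(H) = N/2, this gives

$$|X|\le\frac{3\ell N}2+|S|-e(S)\le\alpha(Q)-\frac{e(S)+e(S^c)}3.$$

Let T consist of the left nodes in S and the right nodes outside S. Then $|\partial T|=e(S)+e(S^c)$. If N/6 ≤ φ ≤ N/3, both T and its complement have at least N/6 nodes, so |X| ≤ α(Q) − ηN/18.

Maximum independent sets exist with φ = 0 and with φ = N/2. For chains changing at most N/6 vertices per step, (1) and (5) now give

$$\tau\ge\tfrac14(2A)^{-N'}\Lambda^{\eta N/18}\ge e^N$$

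once Λ is large enough. □

## C Proof of Theorem 5.1

We first prove (a), treating partition functions as polynomials in λ. Let K be a connected component of the graph induced by the free vertices of some X. Since ρ(G) = 0, all the sets X∪{v} with v ∈ K lie in one orbit. The graphs induced by their free vertices are thus isomorphic.

Cancelling the factors from the other components shows that Z(K−N[v]) does not depend on v ∈ K, where N[v] is the closed neighborhood. For any one such v,

$$\frac{d}{d\lambda}Z(K)=\sum_{w\in K}Z(K-N[w])=|K|\cdot Z(K-N[v]).$$

The components of K−N[v] are components of the free graph of X∪{v}. We can therefore compute their polynomials recursively, multiply them, and integrate with constant term 1. Each call discards a vertex, so at most n calls are made.

For (b), let H be a cubic multigraph and let k ≥ 3. For each node u, form a clique whose vertices assign tokens from [k] to the three half-edges at u. The two halves of a loop must receive different tokens. Join vertices in different cliques if they give the same token to the two halves of an edge. The resulting graph G has maximum degree at most k³ + 3k².

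If a clique has a free vertex, it has at least (k−1)³ of them. They are all equivalent under permutations of unused tokens. A vertex has at most 3k² neighbors outside its clique. Hence

$$\rho(G)\le\frac{3k^2}{(k-1)^3-1}\le r$$

for a suitable k = O(1/r). Counting token assignments gives

$$Z(G,\lambda)=\sum_{S\subseteq V(H)}(\lambda k^3)^{|S|}(1-1/k)^{e(S)}.$$

Put $\nu=\lambda^{1/3}k$. Up to the factor $\nu^{|E(H)|}$, this is the partition function on H with symmetric edge weights f(0,0) = a, f(0,1) = 1 and f(1,1) = b, where a = 1/ν and b = ν(1−1/k). Kowalczyk and Cai [8, Theorem 1.1] prove that this partition function is #P-hard on cubic inputs whenever ab ∉ {−1,0,1}. Here ab = 1 − 1/k. □
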